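# A Quadratic Rank Barrier for Uniform Recovery in Fast Non-convex Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of $d_1\times d_2$ matrices of rank $r$ and condition number at most $\kappa$ from $m$ Gaussian measurements. Fast non-convex methods compute a spectral initialization and afterwards use the gradient only through products with thin matrices. Recent work lowered their sample complexity from $\kappa^2r^2(d_1+d_2)$ to $\kappa^2r(d_1+d_2)$. The new guarantees hold for one matrix fixed in advance, whereas the older ones hold for all matrices at once. We prove that this loss of uniformity is unavoidable. Fix $\gamma\in(0,1/2)$ and let $d=\min\{d_1,d_2\}$ be large. Suppose that $r,\kappa\ge2$, that the rank and the width of the thin matrices are at most $d^{1/2-\gamma}$, and that $r(d_1+d_2)\le m\le d^{2-\gamma}$. If $m\le c_0\kappa^2r^2(d_1+d_2)$, then each deterministic or fixed-seed fast method that makes at most $d^{\gamma/20}$ queries fails on some matrix, with high probability over the measurements. The method may perform arbitrary computations between queries. Riemannian gradient descent matches this sample bound up to a constant factor.

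## 1 INTRODUCTION

Matrix sensing asks for a rank-$r$ matrix $X_\star\in\mathbb R^{d_1\times d_2}$ given the vector $b=\mathcal A(X_\star)$, where

$$[\mathcal A(X)]_i=\frac1{\sqrt m}\langle A_i,X\rangle,\qquad i=1,\dots,m. \tag{1}$$

Throughout, the $A_i$ have independent $\mathcal N(0,1)$ entries. A recovery guarantee is *uniform* if, with high probability, a single draw of $\mathcal A$ works for every matrix in the class. Guarantees of this kind remain valid when the matrix depends on the operator.

Nuclear norm minimization achieves uniform recovery from $O(r(d_1+d_2))$ measurements [Recht et al., 2010, Candès and Plan, 2011]. So does iterative hard thresholding (IHT) [Jain et al., 2010]. Neither bound involves the condition number $\kappa$ of $X_\star$. Both methods work with full matrices, and IHT needs a truncated singular value decomposition (SVD) of one at every step.

Fast non-convex methods use such an SVD only to initialize. Examples are factorized gradient descent, scaled gradient descent (ScaledGD) and Riemannian gradient descent (RGD). The uniform guarantees for the last two require $m\gtrsim\kappa^2r^2(d_1+d_2)$ [Wei et al., 2016, Tong et al., 2021]. Stöger and Zhu [2025] broke this quadratic rank barrier for positive semidefinite matrices. Cai, Wu and Xia [2025] then showed that RGD recovers a general matrix from $O(\kappa^2r(d_1+d_2))$ measurements. The same bound is now known for ScaledGD [Li and Huang, 2026] and for the Riemannian Gauss–Newton method [Wu et al., 2026].

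These improvements all require $X_\star$ to be independent of $\mathcal A$. Cai et al. [2025, Section 3.2] explain why a uniform proof looks difficult: the natural spectral-norm analogue of the restricted isometry property (RIP) appears to need $r^2(d_1+d_2)$ measurements. That observation concerns one proof strategy. It leaves open whether a better analysis, or a different fast method, can match the uniform guarantee of convex programming.

We show that neither can, in the parameter range stated in the abstract. Below a constant multiple of $\kappa^2r^2(d_1+d_2)$ measurements, every deterministic or fixed-seed fast method needs more than $d^{\gamma/20}$ queries on some matrix. Above a larger multiple, RGD halves its error at every step on every matrix. Both factors $r^2$ and $\kappa^2$ in the older guarantees are therefore sharp for typical Gaussian operators. Table 1 places this result among the known bounds.

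**Table 1:** Guarantees for $d_1=d_2=d$, up to constants. The last row assumes the conditions of Theorem 1.

| Method | Fast | Guarantee | $m$ | Iterations |
|---|---|---|---|---|
| IHT [Jain et al., 2010] | no | uniform | $rd$ | $\log(1/\varepsilon)$ |
| RGD [Wei et al., 2016], ScaledGD [Tong et al., 2021] | yes | uniform | $\kappa^2r^2d$ | $\log(1/\varepsilon)$ |
| RGD [Cai et al., 2025], ScaledGD [Li and Huang, 2026] | yes | one matrix | $\kappa^2rd$ | $\log(1/\varepsilon)$ |
| Lower bound for all fast methods (this paper) | yes | uniform | $\le c_0\kappa^2r^2d$ | $>d^{\gamma/20}$ queries |

Earlier query lower bounds either build the operator against the algorithm [Nemirovski and Yudin, 1983] or draw the whole instance at random [Simchowitz et al., 2018, Celentano et al., 2020, Dereziński et al., 2026]. Our operator must be a typical Gaussian one, and matrices drawn independently of it are easy once $m\gtrsim\kappa^2r(d_1+d_2)$. We therefore locate a very rare set of bad matrices, which depends on the operator, by the second moment method.

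Section 2 defines fast methods and states the results. Section 3 constructs the hard instances, develops a decoupling argument for two runs of one method, and proves the main theorem. Section 4 lists open problems. The appendices contain the proofs of the lemmas.

## 2 ALGORITHMS AND RESULTS

### 2.1 ALGORITHMS

Let $\mathcal H_r$ denote a best rank-$r$ approximation. RGD with unit step size starts from $X_0=\mathcal H_r(\mathcal A^*(b))$ and iterates

$$X_{t+1}=\mathcal H_r\big(X_t+\mathcal P_{\mathbb T_t}\mathcal A^*(b-\mathcal A(X_t))\big), \tag{2}$$

where $\mathbb T_t$ is the tangent space of the rank-$r$ manifold at $X_t=U_t\Sigma_tV_t^T$. The projection $\mathcal P_{\mathbb T_t}(G)$ depends on $G$ only through $U_t^TG$ and $GV_t$. We take this feature as the definition of a fast method.

**Definition 1.** A *fast method* with width $k$ and budget $T$ receives $b$ and accesses $\mathcal A$ in two stages.

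- **Stage 1 (Initialization).** It chooses $T$ vectors in $\mathbb R^m$ as functions of $b$. It receives the full matrix $\mathcal A^*(z)$ for each chosen vector $z$ and for $z=b$.
- **Stage 2 (Iteration).** It makes $T$ adaptive queries. A query consists of any $X\in\mathbb R^{d_1\times d_2}$, $z\in\mathbb R^m$, $U\in\mathbb R^{d_1\times k}$ and $V\in\mathbb R^{d_2\times k}$. The answer is
$$\mathcal A(X),\qquad U^T\mathcal A^*(z),\qquad \mathcal A^*(z)V.$$

The method then outputs a matrix $\hat X$. All its choices are arbitrary Borel functions of what it has seen and of a random seed. The seed is independent of $\mathcal A$, is drawn once, and is used for every $X_\star$.

One iteration of RGD, ScaledGD or factorized gradient descent costs two queries. The definition allows momentum, preconditioning, regularization and overparameterization. It includes alternating minimization and Gauss–Newton methods with iterative inner solvers, provided the inner steps are counted. Stage 1 includes truncated, reweighted and subsampled spectral initializations.

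### 2.2 MAIN RESULT

Write $\sigma_{\min}(X)$ for the smallest nonzero singular value of $X$. Let $\mathbb M_{r,\kappa}$ be the set of rank-$r$ matrices with $\|X\|_2\le\kappa\,\sigma_{\min}(X)$.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Fix $\gamma\in(0,1/2)$, and let $d=\min\{d_1,d_2\}$ be sufficiently large in terms of $\gamma$. Suppose that $\kappa\ge2$, $2\le r\le k\le d^{1/2-\gamma}$, $T\le d^{\gamma/20}$, and*

$$r(d_1+d_2)\le m\le\min\{c_0\kappa^2r^2(d_1+d_2),\ d^{2-\gamma}\}.$$

*Consider any fast method with width $k$ and budget $T$. With probability at least $1-d^{-\gamma/10}$ over $\mathcal A$ and the seed, there is a matrix $X_\star\in\mathbb M_{r,\kappa}$ for which the output on $b=\mathcal A(X_\star)$ satisfies*

$$\|\hat X-X_\star\|_2\ge\tfrac13\,\sigma_{\min}(X_\star).$$

Letting the condition number vary gives a second form of the result.

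**Corollary 1.** *Let $\gamma,d,r,k,T$ be as in Theorem 1, and let $Cr^2(d_1+d_2)\le m\le d^{2-\gamma}$. For any fast method with width $k$ and budget $T$, with probability at least $1-d^{-\gamma/10}$,*

$$\sup_{\operatorname{rank}(X_\star)=r}\frac{\|\hat X-X_\star\|_F}{\|X_\star\|_F}\ge c\sqrt{\frac{r(d_1+d_2)}m},$$

*where $c,C>0$ are absolute constants. With high probability, the spectral initialization alone attains this order of error.*

We point out three consequences and one limitation.

- **The threshold is sharp.** RGD recovers all of $\mathbb M_{r,\kappa}$ at a linear rate when $m\ge C\kappa^2r^2(d_1+d_2)$; see Section 3.1. For square matrices, the two bounds determine the uniform sample complexity whenever $r,\kappa\ge 2$ and $\kappa r\le d^{1/2-\gamma}$. This is nearly the whole range in which $\kappa^2r^2d$ is smaller than the number of entries.
- **The recent guarantees cannot be made uniform.** In the range of Theorem 1, the guarantees for RGD and ScaledGD at $\kappa^2r(d_1+d_2)$ measurements are false in uniform form once $r$ exceeds a constant.
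- **Iterating does not reduce the worst-case error.** In Corollary 1, $d^{\gamma/20}$ queries gain at most a constant factor over the initialization. Even at rank two, they do not give uniform exact recovery from $d^{2-\gamma}$ measurements.
- **The seed must be fixed first.** The bad matrix may depend on the seed. If fresh randomness is drawn after $X_\star$ is chosen, IHT can be run with randomized approximate SVDs [Hegde et al., 2016]. The methods in the first three rows of Table 1 are deterministic.

## 3 THEORETICAL ANALYSIS

We first recall the matching upper bound. We then construct matrices with one singular direction that is invisible at initialization. The main task is to show that, for some of these matrices, every later query also misses that direction. The letters $c,C$ denote positive absolute constants that may change between lines.

### 3.1 RESTRICTED ISOMETRY PROPERTY

Let $\delta_q$ be the supremum of $\big|\|\mathcal A(M)\|_2^2-1\big|$ over matrices $M$ of rank at most $q$ with $\|M\|_F=1$.

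**Lemma 1.**

1. [Candès and Plan, 2011] *If $m\ge Cr(d_1+d_2)$, then $\delta_{6r}\le C\sqrt{r(d_1+d_2)/m}$ with probability at least $1-e^{-(d_1+d_2)}$.*
2. [Wei et al., 2016; Cai et al., 2025, Lemma 8] *If $\delta_{6r}<1/12$ and $\|X_0-X_\star\|_F\le\sigma_{\min}(X_\star)/12$, then the iterates (2) satisfy $\|X_t-X_\star\|_F\le2^{-t}\|X_0-X_\star\|_F$.*

The optimality of $X_0=\mathcal H_r(\mathcal A^*(b))$ gives $\|X_0-X_\star\|_F^2\le2\langle\mathcal A^*(b)-X_\star,X_0-X_\star\rangle$. Hence, for every rank-$r$ matrix $X_\star$,

$$\|X_0-X_\star\|_F\le2\delta_{3r}\|X_\star\|_F. \tag{3}$$

On $\mathbb M_{r,\kappa}$ we have $\|X_\star\|_F\le\kappa\sqrt r\,\sigma_{\min}(X_\star)$. Lemma 1 therefore yields the known uniform guarantee for $m\ge C\kappa^2r^2(d_1+d_2)$.

### 3.2 CONSTRUCTION OF HARD INSTANCES

From now on, assume the hypotheses of Theorem 1 and condition on the seed. By transposing and adding unused queries, we may take $d_1\ge d_2=d$ and $T=\lfloor d^{\gamma/20}\rfloor$. Put

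$$n=\lfloor d/2\rfloor,\qquad D=(r-1)\lfloor d_1/2\rfloor,\qquad s=20kT,$$

$$L=d^{\gamma/15},\qquad \eta=d^{-\gamma/3},\qquad K=d^{(1-\gamma)/2}.$$

Then $n\le D\le m/2$ and $m\le n^2$. An event is *negligible* if its probability is at most $e^{-cK}$. The symbol $\epsilon_d$ denotes any quantity of absolute value at most $Cd^{-\gamma/9}$.

We use two disjoint blocks of a $d_1\times d_2$ matrix. The *first block* is the upper left $\lfloor d_1/2\rfloor\times(r-1)$ corner. The *hidden block* is the lower right $n\times n$ corner. Let $\mathcal B$ and $\mathcal G$ be the restrictions of $\sqrt m\,\mathcal A$ to these blocks, respectively. They are independent standard Gaussian maps. Let $\Pi$ be the orthogonal projector onto the $D$-dimensional range of $\mathcal B$, and let $\mathcal A_{\rm out}$ collect all entries of the $A_i$ outside the hidden block.

A *candidate* is a pair $(u,v)$ of unit vectors in $\mathbb R^n$. Let $\pi$ be the uniform law on candidates. Fix a $\lfloor d_1/2\rfloor\times(r-1)$ matrix $F$ with orthonormal columns, and define

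$$g=\mathcal G(uv^T),\qquad \lambda=\frac{\|g\|_2^2}{\|\Pi g\|_2^2}.$$

Let $X_\star(u,v)$ have first block $\frac{3\kappa}4F-\lambda\mathcal B^\dagger g$, hidden block $uv^T$, and zeros elsewhere. Its measurements are

$$\sqrt m\,b=y(g):=w+g-\lambda\Pi g,\qquad w:=\tfrac{3\kappa}4\mathcal B(F). \tag{4}$$

The choice of $\lambda$ makes $g-\lambda\Pi g$ orthogonal to $g$. The first block thus cancels the spike that $uv^T$ would create in $\mathcal A^*(b)$. A dependence of this type also underlies the spectral-norm lower bound of Stöger and Zhu [2025]. The next lemma shows that the cancellation is affordable. It is the only place where $m\le c_0\kappa^2r^2(d_1+d_2)$ is used.

**Lemma 2.** *Let $(u,v)\sim\pi$ be independent of $\mathcal A$. Outside a negligible event, $X_\star(u,v)\in\mathbb M_{r,\kappa}$ and $\sigma_{\min}(X_\star(u,v))=1$.*

For a run of the method, let $S_t\subset\mathbb R^n$ be spanned by the last $n$ coordinates of the columns of $U$ and $V$ in the first $t$ queries. Thus $S_0=\{0\}$. Let $\hat u$ be a leading left singular vector of the hidden block of $\hat X$. Enlarge $S_T+\mathbb R\hat u$, by a fixed rule, to a subspace $S$ of dimension exactly $s$. For any subspace $R\subset\mathbb R^n$, set

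$$H_R=\{(u,v):\ \|P_Ru\|_2\le n^{-3},\ \|P_Rv\|_2\le n^{-3}\}.$$

A candidate is *missed* if $(u,v)\in H_S$ in the run on $X_\star(u,v)$.

A missed candidate forces a large error. Indeed, let $e=\|\hat X-X_\star(u,v)\|_2$. The second singular value of the hidden block of $\hat X$ is at most $e$, so $\|(I-\hat u\hat u^T)uv^T\|_2\le2e$. Since $|\langle\hat u,u\rangle|\le n^{-3}$, we get

$$\|\hat X-X_\star(u,v)\|_2\ge1/3. \tag{5}$$

Let $p=\pi(H_R)$ for a fixed subspace $R$ of dimension $s$. The density formula (15) in Appendix A gives $p\ge e^{-Cs\log n}$. As $s\log n=o(K)$, negligible events have probability at most $p^3$.

### 3.3 DECOUPLING TWO RUNS

We will show that a random candidate is missed with probability about $p$. This alone would allow all missed candidates to belong to a rare set of operators. We must also show that two independent candidates are missed almost independently, although their runs share the operator and may make nearly identical queries.

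**The first run.** Run the method on a candidate $(u',v')\sim\pi$, and let $g'=\mathcal G(u'v'^T)$. Record the following vectors:

- $w$ and $g'$;
- the $2T$ vectors $z$ chosen in the two stages;
- for each queried $X$, the vector $\mathcal A(X)$ and the image under $\mathcal G$ of the hidden block of $X$;
- the images under $\Pi$ of all the above.

Their span $Z'$ is $\Pi$-invariant and has dimension at most $8T+4$. Let $\mathcal F'$ be generated by $(u',v')$, the recorded vectors, and their images under $\mathcal A^*$. It determines the first run. Let $\mathbb X'$ be the span of $u'v'^T$ and the hidden blocks of the queried matrices.

**Lemma 3.** *Given $\mathcal F'$ and $\mathcal A_{\rm out}$, the map $P_{Z'}\mathcal G$ is fixed, while $P_{Z'}^\perp\mathcal G$ vanishes on $\mathbb X'$ and is standard Gaussian on its orthogonal complement. Given only $\mathcal F'$, the law of $\Pi$ is invariant under conjugation by orthogonal maps that fix $Z'$ pointwise.*

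**Virtual runs.** For a vector $g\in\mathbb R^m$ with $\Pi g\ne0$, the *virtual run* uses the operator $\mathcal A$ and the observation $y(g)/\sqrt m$. It makes no reference to a candidate, and it equals the true run when $g=\mathcal G(uv^T)$. The virtual sequences of Stöger and Zhu [2025] and Cai et al. [2025] modify the operator, whereas here we modify the observation.

Call $g$ *good* if

$$\|g\|_2^2\le2m,\qquad y(g)\notin Z',\qquad |\langle g,P_{Z'}^\perp y(g)\rangle|\le\|P_{Z'}^\perp y(g)\|_2. \tag{6}$$

For good $g$, choose a subspace $Z$ of dimension $\dim Z'+T+1\le10T$ that contains $Z'$, $y(g)$ and the Stage 1 vectors of the virtual run. Make this choice a function of $Z'$ and $y(g)$ only. Write $h=P_Zg$ and $g_\perp=P_Z^\perp g$.

Let $\mathbb X_t$ be the span of the hidden blocks of the first $t$ matrices queried in the virtual run. Define

$$\mathbb K_t=\{M:P_{S_t}^\perp MP_{S_t}^\perp=0\},\qquad \mathbb W_t=\mathbb K_t+\mathbb X_t+\mathbb X',\qquad \mathbb D_t=\mathbb W_t\cap\mathbb K_t^\perp.$$

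Then $\mathbb D_0=\mathbb X'$ and $\dim\mathbb D_t\le2T+1$. Let $\mathcal T_t$ be the history of $P_Z\mathcal G$ and of the restrictions of $\mathcal G$ to $\mathbb W_0,\dots,\mathbb W_t$. Given $g$, $\mathcal F'$ and $\mathcal A_{\rm out}$, this history determines the first $t$ answers. It therefore determines the next query, or the final subspace $S$ when $t=T$.

A linear map $\mathcal M$ from $\mathbb R^{n\times n}$ to a Euclidean space is *flat* if, for every unit vector $\theta$ and every $M$ of rank at most $2s$,

$$\big|\|\mathcal M^*\theta\|_F-n\big|\le\eta n,\qquad \|\mathcal M(M)\|_2\le\eta n\|M\|_F. \tag{7}$$

Call $(g,\mathcal T_t)$ *admissible* if $g$ is good, $P_Z\mathcal G$ is flat, and $\mathcal G$ has operator norm at most $2n$ on $\mathbb W_t$.

**Lemma 4.** *Outside a negligible event, $(g,\mathcal T_t)$ is admissible for all $t\le T$. This holds both when $g=\mathcal G(uv^T)$ for an independent candidate and when $g$ is an independent standard Gaussian vector.*

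Let $\varphi_\tau$ denote the $\mathcal N(0,\tau I)$ density on the subspace in which its argument lies, and put $\varphi=\varphi_1$. For a flat map $\mathcal M$, define

$$\mu_h(du,dv)=\delta\big(\mathcal M(uv^T)-h\big)\,\pi(du,dv).$$

Explicitly, one draws $u$ uniformly, weights it by the density of $\mathcal M(uv^T)$ at $h$ given $u$, and draws $v$ uniformly among the unit solutions of $\mathcal M(uv^T)=h$. The next lemma says that a few flat constraints barely change the chance of missing a subspace.

**Lemma 5.** *Let $\mathcal M:\mathbb R^{n\times n}\to\mathbb R^l$ be flat, with $l\le10T$. Let $\dim S=s$, let $\mathbb D$ be a space of matrices of dimension at most $3T$, and put $a=\|\mathcal P_{\mathbb D}(uv^T)\|_F$. For every $h\in\mathbb R^l$,*

$$\mu_h(H_S)=p\big[(1+\epsilon_d)\varphi(h)+O(e^{-cL^2})\big], \tag{8}$$

$$\mu_h\big(H_S\cap\{a>L^3/n\}\big)\le p\,e^{-cL^2}, \tag{9}$$

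$$\mu_h(a>1/2)\le e^{-cn/T}. \tag{10}$$

We apply this with $\mathcal M=P_Z\mathcal G$. The remaining measurements enter through the weight

$$\Phi_t=\varphi_{1-\|M_t\|_F^2}\big(g_\perp-P_Z^\perp\mathcal G(M_t)\big),\qquad M_t=\mathcal P_{\mathbb W_t}(uv^T).$$

Let $\mathbb E_0$ denote expectation over the virtual run, with $g$, $\mathcal F'$ and $\mathcal A_{\rm out}$ fixed.

**Lemma 6.** *Let $f(u,v,g,\mathcal T_t)\ge0$ vanish unless $(g,\mathcal T_t)$ is admissible and $\|M_t\|_F<1$. For the true run on an independent candidate,*

$$\mathbb E[f\mid\mathcal F',\mathcal A_{\rm out}]=\int\mathbb E_0\Big[\int f\,\Phi_t\,d\mu_h\Big]dg. \tag{11}$$

It remains to control $\Phi_t$. The space $\mathbb D_t$ has small dimension, but it is chosen adaptively, and it can change sharply when the two runs make nearly parallel queries. Put $a_t=\|\mathcal P_{\mathbb D_t}(uv^T)\|_F$.

**Lemma 7.** *For good $g$, there are random variables $\Xi\ge0$ and $\Psi\ge\varphi(g_\perp)$ that do not depend on $(u,v)$ and have the following properties. If $(g,\mathcal T_t)$ is admissible and $(u,v)\in H_{S_t}$, then*

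$$\Phi_t\le\Psi\ \text{ when }a_t\le\tfrac12,\qquad \Big|\frac{\Phi_t}{\varphi(g_\perp)}-1\Big|\le\Xi\ \text{ when }a_t\le\frac{L^3}n.$$

*Moreover,*

$$\mathbb E_0\Xi\le Cd^{-\gamma/4},\qquad \mathbb E\Big[\int_{\rm good}\mathbb E_0\Psi\,dg\ \Big|\ \mathcal F'\Big]\le n^{CT^2}. \tag{12}$$

Lemmas 2–4 are proved in Appendix B, Lemma 5 in Appendix C, and Lemmas 6 and 7 in Appendix D.

### 3.4 PROOF OF THE MAIN THEOREM

*Proof of Theorem 1.* Draw two independent candidates. Let $H$ and $H'$ be the events that $(u,v)$ and $(u',v')$ are missed. Let $G$ be the event that $(g,\mathcal T_T)$ is admissible and $a_T\le1/2$ in the true run on $(u,v)$.

**Phase I: The event $H\setminus G$ is negligible.** Failure of admissibility is negligible by Lemma 4. Since $(u,v)$ is independent of $\mathbb X'$, concentration on the sphere gives $\mathbb P(a_0>1/2)\le e^{-cn/T}$.

In the remaining case there is a time $1\le t\le T$ such that $(g,\mathcal T_{t-1})$ is admissible, $(u,v)\in H_{S_{t-1}}$, and $a_{t-1}\le1/2<a_t$. The history $\mathcal T_{t-1}$ determines $\mathbb D_t$. We may therefore apply (11) at time $t-1$, bound $\Phi_{t-1}$ by $\Psi$, and use (10) and (12). Summing over $t$ gives probability at most $Tn^{CT^2}e^{-cn/T}$, which is negligible.

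**Phase II: The conditional probability of a miss.** Apply (11) at time $T$ to the indicator of $H\cap G$. For admissible data, the inner integral is

$$I=\int_{H_S\cap\{a_T\le1/2\}}\Phi_T\,d\mu_h.$$

Split the domain at $a_T=L^3/n$. By (8) and (9), the lower part has measure $p[(1+\epsilon_d)\varphi(h)+O(e^{-cL^2})]$, and the upper part has measure at most $pe^{-cL^2}$. Lemma 7 and the identity $\varphi(h)\varphi(g_\perp)=\varphi(g)$ give

$$|I/p-\varphi(g)|\le C(d^{-\gamma/9}+\Xi)\,\varphi(g)+Ce^{-cL^2}\Psi.$$

Integrate this bound and average over $\mathcal A_{\rm out}$. Since $T^2\log n=o(L^2)$, (12) yields

$$\mathbb P(H\cap G\mid\mathcal F')=p\,\big[q(\mathcal F')+\epsilon_d\big]. \tag{13}$$

Here $q(\mathcal F')$ is the conditional probability of admissibility when $g$ is an independent standard Gaussian vector. Clearly $q\le1$, and Lemma 4 gives $\mathbb Eq=1+\epsilon_d$.

**Phase III: The second moment.** Phase I and (13) show that $\mathbb P(H)=(1+\epsilon_d)p$. Since $H'\in\mathcal F'$, they also show that

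$$\mathbb P(H\cap H')\le(1+\epsilon_d)\,p\,\mathbb P(H')+p^3=(1+\epsilon_d)p^2.$$

Let $\ell(\mathcal A)$ be the $\pi$-measure of the missed candidates, divided by $p$. We have proved that $\mathbb E\ell=1+\epsilon_d$ and $\mathbb E\ell^2\le1+\epsilon_d$. By Chebyshev's inequality,

$$\mathbb P(\ell<1/2)\le Cd^{-\gamma/9}. \tag{14}$$

By Lemma 2 and Markov's inequality, the candidates that violate the conclusion of Lemma 2 have $\pi$-measure at most $p/4$, except with probability $4p^2$. Hence, with probability at least $1-d^{-\gamma/10}$, some missed candidate satisfies that conclusion. Inequality (5) completes the proof. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\kappa^2=m/(c_0r^2(d_1+d_2))\ge4$. The resulting matrix has relative Frobenius error at least $1/(3\kappa\sqrt r)$, which is the claimed bound. The statement about the initialization follows from (3) and Lemma 1. ∎

## 4 CONCLUSION AND OPEN PROBLEMS

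In the range of Theorem 1, deterministic and fixed-seed fast methods with at most $d^{\gamma/20}$ queries need order $\kappa^2r^2(d_1+d_2)$ Gaussian measurements for uniform recovery. RGD attains this order. Sample complexity linear in the rank therefore requires giving up uniformity, drawing fresh randomness, or leaving this class of methods.

Several questions remain. The exponent $\gamma/20$ is not optimized. A full gradient can be read in $\lceil d/k\rceil$ queries, so simulating IHT reaches the basin of Lemma 1 in $O((d/k)\log(\kappa r))$ queries when $m\ge Cr(d_1+d_2)$. We do not know the true exponent. It would also be interesting to determine the threshold when a few adaptive rounds of full SVDs are allowed, as in the initialization of Tu et al. [2016].

Our hard instances are not positive semidefinite, so that case needs a separate construction. Finally, the result does not decide whether RGD needs the factor $\kappa^2$ for a matrix fixed in advance, a question raised by Cai et al. [2025].

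---

# Supplementary Material

## A PRELIMINARY FACTS

We use the following standard facts. For the concentration inequalities, see Vershynin [2018].

**(F1) Singular values.** For $i\ge j$, the singular values of an $i\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt i$, except with probability $2e^{-x^2/2}$.

**(F2) Chevet–Gordon bound.** Let $\mathcal G:\mathbb R^{n\times n}\to\mathbb R^j$ be standard Gaussian. Except with probability $e^{-x^2/2}$, every $M$ of rank at most $q$ satisfies $\|\mathcal G(M)\|_2\le(\sqrt j+2\sqrt{qn}+x)\|M\|_F$.

**(F3) Concentration on the sphere.** A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^N$ deviates from its mean by more than $x$ with probability at most $2e^{-cNx^2}$.

**(F4) Hanson–Wright bound.** For fixed $\Gamma$ and $(u,v)\sim\pi$, we have $|u^T\Gamma v|\le C(\sqrt x\|\Gamma\|_F+x\|\Gamma\|_2)/n$, except with probability $2e^{-x}+2e^{-cn}$.

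**(F5) Projections of the sphere.** Let $l\le N/4$ with $N$ large. The first $l$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ have density

$$f_{N,l}(x)=\frac{\Gamma(N/2)}{(\pi N)^{l/2}\,\Gamma((N-l)/2)}\Big(1-\frac{\|x\|_2^2}N\Big)_+^{(N-l-2)/2}. \tag{15}$$

This density is at most $e^{-\|x\|_2^2/4}$. If $(l+\|x\|_2^2)^2\le N$, it equals $\varphi(x)\big[1+O((l+\|x\|_2^2)^2/N)\big]$.

**(F6) Adaptive conditioning.** Suppose linear functionals of a standard Gaussian vector are revealed one at a time, each chosen from the earlier values. Given the history, the component orthogonal to all these functionals is standard Gaussian. This is the conditioning principle used by Bolthausen [2014] and Bayati and Montanari [2011].

## B PROOFS FOR THE HARD INSTANCES

For an independent candidate, $g=\mathcal G(uv^T)$ is standard Gaussian and independent of $\mathcal B$. Thus, outside a negligible event,

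$$0.9m\le\|g\|_2^2\le1.1m,\qquad 0.9D\le\|\Pi g\|_2^2\le1.1D. \tag{16}$$

*Proof of Lemma 2.* Let $Y=\lambda\mathcal B^\dagger g$. Since $m\ge2D$, (F1) gives $\|\mathcal B^\dagger\|\le4/\sqrt m$ outside a negligible event. With (16), this yields

$$\|Y\|_F\le\frac{4\|g\|_2^2}{\sqrt m\,\|\Pi g\|_2}\le5\sqrt{m/D}.$$

Composing $\mathcal B$ with an orthogonal map of its domain preserves its law, as well as $\Pi$ and $\lambda$. Hence $Y/\|Y\|_F$ has the law of a normalized Gaussian matrix. By (F1), outside a negligible event,

$$\|Y\|_2\le\frac{4\|Y\|_F}{\sqrt{r-1}}\le C\sqrt{\frac m{r^2(d_1+d_2)}}\le\frac\kappa4,$$

provided $c_0$ is small enough. The $r-1$ singular values of the first block then lie in $[\kappa/2,\kappa]\subset[1,\kappa]$. The hidden block contributes the singular value $1$. ∎

*Proof of Lemma 3.* Given $\mathcal A_{\rm out}$, the record consists of adaptively chosen evaluations of $\mathcal G$ and $\mathcal G^*$. These reveal exactly $P_{Z'}\mathcal G$ and the restriction of $\mathcal G$ to $\mathbb X'$. Also $\mathcal G(\mathbb X')\subset Z'$ by construction. The first claim follows from (F6).

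For the second claim, reveal the record in chronological order. We show by induction that the conditional law of $\mathcal A$ is invariant under $\mathcal A\mapsto O\mathcal A$, for all orthogonal $O$ that fix the vectors recorded so far. This holds at the start. There are three kinds of step.

- A vector chosen by the method is already determined by the record. Recording it only shrinks the group.
- For a recorded vector $x$, the matrix $\mathcal A^*(x)$ is invariant under the group. Conditioning on it preserves invariance.
- Every other item is $\mathcal A(M)$ for a known matrix $M$, or $\Pi x$ for a recorded vector $x$. Such a vector is equivariant. Conditioning on it preserves invariance under its stabilizer.

Finally, the map $\mathcal A\mapsto O\mathcal A$ sends $\Pi$ to $O\Pi O^T$. ∎

*Proof of Lemma 4.* All statements below hold outside negligible events. Since $\sqrt m+\sqrt{sn}=o(\eta n)$, (F1) and (F2) show that $\mathcal G$ is flat. Every $P_Z\mathcal G$ is then flat, and $\|\mathcal G\|\le2n$. It remains to verify (6).

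By (F2), $\|\mathcal G^*\theta\|_2\le4\sqrt m$ for all unit vectors $\theta$. For unit vectors in the range of $\Pi$, the bound improves to $4\sqrt D$. Let $h'=P_{Z'}g$. As $Z'$ is $\Pi$-invariant, it has an orthonormal basis of eigenvectors of $\Pi$. The candidate is independent of $(\mathcal A,Z')$, so we may apply (F4) with $x=K$ to each basis vector. This gives

$$\|h'\|_2^2\le CT\Big(K+\frac{K^2m}{n^2}\Big)=o\Big(\frac m{\sqrt D}\Big),\qquad \|\Pi h'\|_2^2\le CT\Big(K+\frac{K^2D}{n^2}\Big)=o(\sqrt D). \tag{17}$$

Here we used $TK=o(\sqrt n)$, $TK^2=o(n)$ and $n\le D\le m\le n^2$. If $g$ is instead an independent Gaussian vector, (16) and (17) follow from chi-squared tail bounds.

Put $\xi=g-\lambda\Pi g$. By (16), $\lambda\ge1.6$ and $\lambda\asymp m/D$. Therefore

$$\|\xi\|_2=\sqrt{\lambda-1}\,\|g\|_2\asymp m/\sqrt D.$$

We have $P_{Z'}\xi=h'-\lambda\Pi h'$, whose norm is $o(m/\sqrt D)$ by (17). Since $w\in Z'$, the vector $P_{Z'}^\perp y(g)=P_{Z'}^\perp\xi$ has norm of order $m/\sqrt D$. Finally, $\langle g,\xi\rangle=0$ gives

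$$\langle g,P_{Z'}^\perp\xi\rangle=\lambda\|\Pi h'\|_2^2-\|h'\|_2^2=o(m/\sqrt D).$$

This proves (6). ∎

## C PROOF OF LEMMA 5

Put $N=n-s$, $\Gamma_\theta=\mathcal M^*\theta$ and $\Gamma_\theta^\perp=P_S^\perp\Gamma_\theta P_S^\perp$. For unit $\theta$, flatness gives

$$\|\Gamma_\theta\|_2\le\eta n,\qquad \|\Gamma_\theta^\perp\|_F=(1+O(\eta))\,n.$$

It also shows that the largest $s$ singular values of $\Gamma_\theta^\perp$ have Euclidean norm at most $\eta n$. Consequently $\sigma_s(\Gamma_\theta^\perp)\ge1$.

Under $\pi(\cdot\mid H_S)$, condition on $x=P_Su$ and $x'=P_Sv$. Then

$$u=x+\sqrt{1-\|x\|_2^2}\;u_\perp,\qquad v=x'+\beta v_\perp,\qquad \beta=\sqrt{1-\|x'\|_2^2},$$

where $u_\perp,v_\perp$ are independent uniform unit vectors in $S^\perp$. All estimates below are uniform over $\|x\|_2,\|x'\|_2\le n^{-3}$.

Let $R_u$ be the $l\times n$ matrix with $R_uv=\mathcal M(uv^T)$, and put $Q_u=R_uP_S^\perp R_u^T/N$. Given $u$ and $x'$, the density of $R_uv$ at $h$ is

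$$\beta^{-l}\det(Q_u)^{-1/2}\,f_{N,l}\big(\beta^{-1}Q_u^{-1/2}(h-R_ux')\big). \tag{18}$$

Its average over $u$ and $x'$ is $\mu_h(H_S)/p$. Note that $\|R_ux'\|_2\le n^{-2}$.

**Step 1: A negative moment.** Fix a unit vector $\theta$ and $0<\tau\le1$. Recall that $4l\le s$. If $\|P_S^\perp\Gamma_\theta^Tu\|_2\le2\tau$, then the projection of $u_\perp$ onto the leading $4l$ left singular vectors of $\Gamma_\theta^\perp$ lies in a fixed ball of radius $3\tau$. By (F5), this projection has density at most $n^{2l}$. The event therefore has probability at most $n^{2l}(6\tau)^{4l}$.

A union bound over a $(\tau/n)$-net of unit vectors $\theta$, of size at most $(3n/\tau)^l$, gives

$$\mathbb P\big(\sigma_l(R_uP_S^\perp)\le\tau\big)\le n^{Cl}\tau^{3l}.$$

Integrating this tail shows that $\mathbb E\det(Q_u)^{-1}\le n^{Cl}$. By the Cauchy–Schwarz inequality, a set of vectors $u$ of probability $\alpha$ contributes at most

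$$n^{Cl}\sqrt\alpha \tag{19}$$

to the average of (18). The same argument applies with $S$ replaced by $\{0\}$.

**Step 2: Typical vectors.** Let $E_1,E_2,\dots$ be an orthonormal basis of $\mathbb D$. Call $u$ *typical* if

$$\|Q_u-I\|_2\le d^{-\gamma/4},\qquad \max_i\|E_i^Tu\|_2\le L/\sqrt n.$$

For unit $\theta$, the quantity $\theta^TQ_u\theta=\|P_S^\perp\Gamma_\theta^Tu\|_2^2/N$ has mean $1+O(\eta)$. Its square root is $2\eta\sqrt n$-Lipschitz in $u_\perp$. By (F3) and a $1/4$-net, the first condition fails with probability at most $2\cdot9^le^{-cd^{\gamma/6}}$.

Each $\|E_i^Tu\|_2$ is $1$-Lipschitz and has mean at most $2/\sqrt n$. The second condition thus fails with probability at most $6Te^{-cL^2}$. Since $l\log n=o(L^2)$ and $L^2\le d^{\gamma/6}$, (19) shows that atypical vectors contribute at most $e^{-cL^2}$.

**Step 3: Proof of (8).** Let $u$ be typical. If $\|h\|_2\le L$, then by (F5) the density (18) equals

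$$\varphi(h)\Big[1+O\Big(d^{-\gamma/4}(l+L^2)+\frac{(l+L^2)^2}n\Big)\Big]=(1+\epsilon_d)\varphi(h).$$

If $\|h\|_2>L$, both (18) and $\varphi(h)$ are at most $e^{-cL^2}$. Averaging proves (8).

**Step 4: Proof of (9).** By Steps 2 and 3, it suffices to consider typical $u$ and $\|h\|_2\le L$. Given $R_uv=h$, the vector $v_\perp$ is uniform on a sphere of dimension $N-l-1$. This sphere has radius at most $1$, and its center has norm at most $2L/\sqrt n$. By (F3), except with conditional probability $e^{-cL^2}$,

$$|u^TE_iv|\le\frac{4L}{\sqrt n}\,\|E_i^Tu\|_2\le\frac{4L^2}n\qquad\text{for all }i.$$

In that case $a\le4\sqrt{3T}\,L^2/n\le L^3/n$.

**Step 5: Proof of (10).** If $a>1/2$, then $\|E_i^Tu\|_2>1/(2\sqrt{3T})$ for some $i$. By (F3), this event has $\pi$-probability at most $e^{-cn/T}$. Apply (19) with $S=\{0\}$ and use $l\log n=o(n/T)$. ∎

## D PROOFS FOR THE DECOUPLING ARGUMENT

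*Proof of Lemma 6.* Condition on $\mathcal F'$ and $\mathcal A_{\rm out}$, and let $\nu$ be the Gaussian law of $\mathcal G$ from Lemma 3. We may assume that $P_{Z'}\mathcal G$ is flat, since otherwise both sides of (11) vanish. We may also restrict to $a_0<1$.

Step 1 of Appendix C shows that $v\mapsto P_{Z'}\mathcal G(uv^T)$ is a submersion on the sphere at $\pi$-almost every $(u,v)$. At these points, $(\mathcal G,u,v)\mapsto\mathcal G(uv^T)$ is also a submersion. The coarea formula [Federer, 1969] expresses the left side of (11) as the integral over $g$ of the integral of $f$ against the fiber measure

$$\delta\big(\mathcal G(uv^T)-g\big)\,\nu(d\mathcal G)\,\pi(du,dv).$$

This is surface measure on the fiber, multiplied by the ambient density and divided by the normal Jacobian. In particular, it is defined for each individual $g$.

Fix a good $g$, which fixes $Z$. Under $\nu$, the maps $P_Z\mathcal G$ and $\mathcal G_\perp=P_Z^\perp\mathcal G$ are independent. The constraint splits into

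$$P_Z\mathcal G(uv^T)=h,\qquad \mathcal G_\perp(uv^T)=g_\perp.$$

Integrating the first constraint in $(u,v)$, with $P_Z\mathcal G$ fixed, produces $\mu_h$. This order of integration omits only the points where $v\mapsto P_Z\mathcal G(uv^T)$ is critical. Those points have fiber measure zero. Indeed, given $(u,v)$, each row $\Gamma$ of $P_Z\mathcal G$ orthogonal to $Z'$ is an independent Gaussian matrix subject to at most $T+2$ linear constraints. Thus $\Gamma^Tu$ almost surely lies outside the span of $v$ and the corresponding vectors of the other rows.

Now fix $P_Z\mathcal G$ and $(u,v)$. By (F6), given $\mathcal T_j$ in the virtual run, the vector $\mathcal G_\perp(uv^T)$ is Gaussian with density $\Phi_j$ at $g_\perp$. The second constraint therefore has total mass $\Phi_0$. By Bayes' rule for Gaussian vectors, imposing it multiplies the conditional density of the entries revealed at step $j$ by $\Phi_j/\Phi_{j-1}$. The product telescopes to $\Phi_t$, which proves (11). ∎

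*Proof of Lemma 7.* Fix a good $g$.

**Step 1: Removing the adaptivity.** Let $\mathbb V_t=\mathbb D_0+\dots+\mathbb D_t$, so that $\mathbb V_t\subset\mathbb W_t$. Every $E\in\mathbb D_t$ is orthogonal to $\mathbb K_{t-1}$. Hence

$$\mathcal P_{\mathbb W_{t-1}}E=\mathcal P_{\mathbb D_{t-1}}E\in\mathbb V_{t-1}.$$

It follows that $\mathbb V_t\cap\mathbb V_{t-1}^\perp$ is orthogonal to all of $\mathbb W_{t-1}$. This space is determined by $\mathcal T_{t-1}$. By (F6), the images under $\mathcal G_\perp$ of an orthonormal basis of it are independent standard Gaussian vectors, independent of $\mathcal T_{t-1}$. They are revealed in $\mathcal T_t$.

Add auxiliary independent Gaussian vectors so that each step supplies exactly $2T+1$ vectors. Together, these vectors form a standard Gaussian matrix $W$ with $T(2T+1)$ columns in $Z^\perp$.

Write $x=(x_0,x_1)$ for the coordinates of $\mathcal P_{\mathbb D_t}(uv^T)$. Here $x_0$ refers to an orthonormal basis of $\mathbb X'$, and $x_1$ refers to the later basis vectors, with zeros in the auxiliary positions. Then $\|x\|_2=a_t$. Since $\mathcal G_\perp$ vanishes on $\mathbb X'$, it maps this projection to $Wx_1$. Define

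$$\psi(x)=\varphi_{1-\|x\|_2^2}(g_\perp-Wx_1).$$

For admissible data, the function $M\mapsto\log\varphi_{1-\|M\|_F^2}(g_\perp-\mathcal G_\perp(M))$ is $Cn^2$-Lipschitz on $\{M\in\mathbb W_t:\|M\|_F\le0.6\}$. On $H_{S_t}$ we have $\|\mathcal P_{\mathbb K_t}(uv^T)\|_F\le2n^{-3}$. Therefore

$$\Phi_t=(1+O(1/n))\,\psi(x)\qquad\text{if }a_t\le1/2. \tag{20}$$

The same estimate holds after each coordinate of $x$ is rounded toward zero to a multiple of $n^{-4}$.

**Step 2: Small projections.** Let $\rho=L^3/n$. For $\|x\|_2\le\rho$, expanding the Gaussian densities gives

$$-\rho^2(2m+\|W\|_F^2)-2\rho\|W^Tg_\perp\|_2\ \le\ \log\frac{\psi(x)}{\varphi(g_\perp)}\ \le\ m\rho^2+\rho\|W^Tg_\perp\|_2.$$

The vector $W^Tg_\perp$ has at most $3T^2$ independent centered Gaussian coordinates, each of variance at most $2m$. Also $\mathbb E_0\|W\|_F^2\le3mT^2$ and $\rho T\sqrt m\le Cd^{-\gamma/4}$. Use Gaussian exponential moments for the upper bound and $1-e^{-y}\le y$ for the lower bound. This gives

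$$\mathbb E_0\sup_{\|x\|_2\le\rho}\Big|\frac{\psi(x)}{\varphi(g_\perp)}-1\Big|\le Cd^{-\gamma/4}.$$

By (20), we may take $\Xi$ to be twice this supremum plus $C/n$.

**Step 3: Larger projections.** Let $\Psi=2\sum_x\psi(x)$, where the sum runs over all $x$ with $\|x\|_2\le1/2$ whose coordinates are multiples of $n^{-4}$. There are at most $n^{CT^2}$ terms. We have $\Psi\ge\psi(0)=\varphi(g_\perp)$, and the rounded form of (20) gives $\Phi_t\le\Psi$.

For fixed $x$, Gaussian convolution gives $\mathbb E_0\psi(x)=\varphi_\tau(g_\perp)$ with $\tau=1-\|x_0\|_2^2$. It therefore remains to prove that, for each $\tau\in[3/4,1]$,

$$\mathbb E\Big[\int_{\rm good}\varphi_\tau(P_Z^\perp g)\,dg\ \Big|\ \mathcal F'\Big]\le n^{CT}. \tag{21}$$

**Step 4: Averaging over rotations.** By Lemma 3, we may replace $\Pi$ in (21) by $O\Pi O^T$, where $O$ is Haar distributed among the orthogonal maps fixing $Z'$ pointwise. Substitute $g\mapsto Og$. Since $w\in Z'$, this sends $y$ to $Oy$ and preserves the conditions (6). Writing $Z=Z(y)$, the integrand becomes $\varphi_\tau(P^\perp_{O^TZ(Oy)}\,g)$.

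Let $Z_1=Z'+\mathbb Ry$ and $j=m-\dim Z_1$. The subspace $O^TZ(Oy)$ contains $Z_1$, and its law is invariant under orthogonal maps fixing $Z_1$ pointwise. It is thus the sum of $Z_1$ and a uniformly random $T$-dimensional subspace of $Z_1^\perp$. The average of the integrand over $O$ is $\chi(\|P_{Z_1}^\perp g\|_2)$, where

$$\chi(\|\xi\|_2)=\mathbb E_R\,\varphi_\tau(P_R^\perp\xi),\qquad \xi\in\mathbb R^j,$$

and $R$ is a uniformly random $T$-dimensional subspace of $\mathbb R^j$. Integrating first over $R^\perp$ gives

$$\int_{\xi\in\mathbb R^j,\ \|\xi\|_2\le2n}\chi(\|\xi\|_2)\,d\xi\le(4n)^T. \tag{22}$$

The function $\chi(t)$ is a positive mixture of the functions $e^{-\alpha t^2/(2\tau)}$ with $\alpha\in[0,1]$. For good $g$, we have $\|P_{Z_1}^\perp g\|_2^2\ge\|P_{Z'}^\perp g\|_2^2-1$ and $\|g\|_2\le2n$. Hence

$$\chi(\|P_{Z_1}^\perp g\|_2)\le e\,\chi(\|P_{Z'}^\perp g\|_2).$$

The space $Z'^\perp$ has dimension $j+1$. In polar coordinates, the extra dimension multiplies the bound (22) by at most $2n$. Integration over $P_{Z'}g$ contributes a further factor of at most $(4n)^{\dim Z'}$. This proves (21), and with it the lemma. ∎
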